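Claude

*Autonomous unpublished manuscript*

УДК 004.85

# СКЛАДНІСТЬ СИНТЕЗУ ДВОПОРОГОВИХ І БАГАТОПОРОГОВИХ НЕЙРОНІВ

**АНОТАЦІЯ** *Розглянуто реалізовність повністю визначеної булевої функції одним нейроном із $k$ порогами. Для функцій, заданих ДНФ, задача є $\Sigma_2^p$-повною за кожного $k\ge2$. Для таблиць істинності отримано квазіполіноміальні верхні та умовні нижні оцінки складності.*

**Ключові слова:** *двопороговий нейрон, синтез, алгоритмічна складність.*

**АННОТАЦИЯ** *Рассмотрена реализуемость полностью определённой булевой функции одним нейроном с $k$ порогами. Для функций, заданных ДНФ, задача $\Sigma_2^p$-полна при каждом $k\ge2$. Для таблиц истинности получены квазиполиномиальные верхние и условные нижние оценки сложности.*

**Ключевые слова:** *двупороговый нейрон, синтез, алгоритмическая сложность.*

# COMPLEXITY OF THE SYNTHESIS OF BITHRESHOLD AND MULTITHRESHOLD NEURONS

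**ABSTRACT** *We study how hard it is to decide whether a completely specified Boolean function of $n$ variables is realizable on one neuron with $k$ thresholds and arbitrary real weights.*

*For a function given by a disjunctive normal form, the problem is $\Sigma_2^p$-complete for every fixed $k\ge2$. It is even $\Sigma_2^p$-hard to tell whether two thresholds suffice or more than $n^{1/2-\varepsilon}$ are needed.*

*For a function given by its truth table of length $N=2^n$, we synthesize a bithreshold neuron in time $N^{\log\log N+O(1)}$. Under the Exponential Time Hypothesis the order of this exponent is optimal, so there is no polynomial algorithm even when all values of the function are listed. Under the same hypothesis, for every fixed $k\ge3$ there is no algorithm with running time $N^{o(\log N/\log\log N)}$, whereas time $N^{O(\log N)}$ suffices. Thus one, two and three thresholds give three different orders of complexity.*

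***Keywords:*** *bithreshold neuron, multithreshold neuron, synthesis, truth table, polynomial hierarchy, complexity.*

## Introduction

An ordinary threshold neuron can be synthesized by linear programming. Neurons with several thresholds realize more functions, and procedures for their synthesis have been proposed since the 1960s [2, 3]. Kotsovsky [1] asked whether an efficient technique exists for two thresholds, and gave two hardness results.

The first concerns functions given by a disjunctive normal form (DNF). It rests on a general argument going back to Hegedüs and Megiddo [4], which gives co-NP-hardness and applies equally to one threshold. The second is derived from the theorem of Blum and Rivest [5] and concerns samples, in which most values of the function are unspecified. Neither result shows what an additional threshold costs when the function is known everywhere.

For a truth table of length $N$, exhaustive search takes time $N^{O(\log N)}$, in line with the counting results of [6, 7]. We know of no earlier improvement of the order of this exponent, and of no superpolynomial lower bound. Conditional lower bounds for complete truth tables are known for richer models, such as formulas of minimum size [8].

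For DNF input, the closest result is in [4]: recognition of disjunctions of $k\ge3$ threshold functions is NP-hard, co-NP-hard and belongs to $\Sigma_2^p$. Recently $\Sigma_2^p$-completeness was proved for the synthesis of ReLU networks from a prescribed multiset of parameters [9]. Here we have a single neuron with unrestricted weights.

## Goal

We have three goals: to locate the recognition problem for DNF in the polynomial hierarchy, to find the complexity of bithreshold synthesis from a truth table, and to learn whether further thresholds make synthesis harder. Table 1 shows the answers. Its first row is known [4], and its time lower bounds assume the Exponential Time Hypothesis (ETH).

Table 1 − Complexity of recognizing $k$-threshold functions

| Thresholds | DNF | Truth table: sufficient time | Truth table: impossible time |
|---|---|---|---|
| $k=1$ | co-NP-complete | $N^{O(1)}$ | |
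| $k=2$ | $\Sigma_2^p$-complete | $N^{\log\log N+O(1)}$ | $N^{o(\log\log N)}$ |
| fixed $k\ge3$ | $\Sigma_2^p$-complete | $N^{O(\log N)}$ | $N^{o(\log N/\log\log N)}$ |

## Basic definitions

Let $\mathrm Z_2=\{0,1\}$. Logarithms are binary. A *$k$-threshold neuron* has a weight vector $\mathbf w\in\mathrm R^n$ and thresholds $t_1<\dots<t_k$. Its output on $\mathbf x\in\mathrm Z_2^n$ is 1 if the number of thresholds below $(\mathbf w,\mathbf x)$ is even, and 0 otherwise. After a small shift of the thresholds, no weighted sum equals a threshold.

Let $LT_k$ be the class of functions realized in this way. Then $LT_k\subset LT_{k+1}$, and $LT_2$ is the class $LBT$ of [1]. Along a sequence of points with monotone weighted sums, the output changes at most $k$ times. Points where a function equals 0 or 1 are called its *zeros* and *ones*.

The problems MEMBERSHIP($C$) and TABLE($C$) ask whether $f$ belongs to the class $C$. In the first, $f$ is given by a DNF. In the second, it is given by all its $N=2^n$ values.

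A *sample* is a pair $(A^+,A^-)$ of sets of Boolean vectors. A *separator* is an affine function $h$ with $|h|<1$ on $A^-$ and $|h|>1$ on $A^+$. It exists exactly when the sample is bithreshold separable in the sense of [1]. A linear form is *$M$-wide* if $|h|\le1$ on $A^-$ and $|h|\ge M$ on $A^+$. For $M>2$, half of such a form is a separator.

We use two standard facts. Deciding a sentence $\exists\mathbf z\,\forall\mathbf y\,\varphi(\mathbf z,\mathbf y)$, where $\varphi$ is a Boolean formula, is $\Sigma_2^p$-complete [10]. ETH implies that satisfiability of a 3-CNF with $m$ clauses cannot be decided in time $2^{o(m)}$ [11].

A neuron can check any system of linear equations. Let $e_0,e_1,\dots$ be finitely many affine forms with integer coefficients, let the integer $B$ exceed all $|e_j|$ on the cube, and put
$$E=\sum_jB^je_j.\tag{1}$$
On the cube, $E$ is integer-valued and vanishes exactly where all $e_j$ vanish. Adding $\Lambda E$ with large $\Lambda$ to the weighted sum changes nothing on the solutions and moves all other points beyond the extreme thresholds. Large weights are used similarly in [1, Proposition 3].

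## Synthesis of a bithreshold neuron

**Proposition 1.** *For a sample in $\mathrm Z_2^n$, one can find a separator or establish that none exists in time $n^n2^{O(n)}$. In particular, TABLE($LT_2$) is solvable in time $N^{\log\log N+O(1)}$.*

*Proof.* The case $A^-=\varnothing$ is trivial. Otherwise let $V$ be the affine hull of $A^-$, and let $\mathbf p_0,\dots,\mathbf p_d\in A^-$ be an affine basis of it. Applying (1) to the equations of $V$, we may discard the points of $A^+$ outside $V$. Choose $d$ coordinates that determine a point of $V$, and write affine functions on $V$ in these coordinates.

Suppose that $h$ is a separator. Round the $d+1$ coefficients of $(d+1)h$ to nearest integers, and call the result $h'$. On Boolean points,
$$|h'-(d+1)h|\le(d+1)/2.$$
Hence $h'$ and $h$ have the same sign on $A^+$. Also, each $h'(\mathbf p_i)$ is an integer of absolute value less than $3(d+1)/2$. These integers determine $h'$, so there are at most $(3d+4)^{d+1}$ candidates for it.

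For each candidate, solve the following linear system for the coefficients of $h$: require $|h|<1$ on $A^-$, $h>1$ at the points of $A^+$ with $h'>0$, and $h<-1$ at the other points of $A^+$. Each system takes time $2^{O(n)}$, and one of them is feasible if and only if a separator exists. ∎

For arbitrary $k$, the usual exhaustive search works. The order of the weighted sums is determined by the cell containing $\mathbf w$ in the arrangement of hyperplanes with normals in $\{0,\pm1\}^n$. There are $2^{O(n^2)}$ cells, and they can be listed by linear programming, adding one hyperplane at a time. So the least number of thresholds is computable in time $N^{O(\log N)}$.

## Completion of learning samples

Our lower bounds rest on turning a sample into an equivalent completely specified function of few variables.

A *generator of size $s$* is a system of linear equations with integer coefficients in $s$ Boolean unknowns $\mathbf c$. Some of the unknowns form the *data vector* $\mathbf d$, and another one, $q$, is the *label*. The generated sample consists of the data vectors of all solutions. A vector goes to $A^-$ if $q=0$ and to $A^+$ if $q=1$.

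Generators can simulate circuits. For Boolean $\xi,\eta$, the system
$$\pi+\sigma_1=\xi,\qquad\pi+\sigma_2=\eta,\qquad\xi+\sigma_2+\sigma_3=1\tag{2}$$
has exactly one Boolean solution, and in it $\pi=\xi\eta$. Negation is given by $\xi+\xi'=1$. Thus every gate costs $O(1)$ unknowns, and each equation involves at most three of them.

A generator can also choose an arbitrary row of a table with $L$ rows of $b$ bits, using
$$O(\sqrt{Lb}+b)\tag{3}$$
unknowns. This is the square-root construction familiar from multiplicative complexity [12]. Index the rows, with repetitions if necessary, by pairs $(i,j)$ with $j\le J=\lceil\sqrt{L/b}\,\rceil$ and $i\le\lceil L/J\rceil$. Let $\tau_{ijl}$ be bit $l$ of row $(i,j)$. Impose $\sum_i\xi_i=\sum_j\eta_j=1$. Bit $l$ of the chosen row is $\sum_j\eta_j\big(\sum_i\tau_{ijl}\xi_i\big)$. The inner sums are Boolean, so $Jb$ copies of (2) suffice.

The difficulty is that a neuron may put weights on the auxiliary unknowns, including the label. The next construction makes these weights cancel.

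**Proposition 2.** *From a generator of size $s$ one can construct a function $f$ of $O(s)$ variables, computable in polynomial time, such that $f\in LT_2$ if and only if the generated sample has a separator. If each equation involves at most three unknowns, a 3-DNF for $f$ can be written in polynomial time.*

*Proof.* Add free unknowns $g,g'$, and add systems (2) for all products $gd_l$ and $g'd_l$. The solutions of the extended system are points $\mathbf x(\mathbf c,g,g')$, four for each solution $\mathbf c$ of the generator. Put
$$f(\mathbf x)=0\iff\mathbf x\text{ is a solution, and }q=0\text{ or }g=g'.$$
A DNF for $f$ consists of the terms that violate an equation, together with $qg\bar g'$ and $q\bar gg'$.

Let $h$ be a separator. On solutions, the expression
$$(g-g')\,h(\mathbf d)\tag{4}$$
is a linear form in $\mathbf x$. After adding $\Lambda E$, it realizes $f$ with thresholds $\pm1$.

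Conversely, let $\ell$ be affine, with $|\ell|<1$ on the zeros of $f$ and $|\ell|>1$ on its ones. By (2), its value at $\mathbf x(\mathbf c,g,g')$ has the form
$$\ell_{gg'}=W(\mathbf c)+g\,h_1(\mathbf d)+g'h_2(\mathbf d),\tag{5}$$
where $h_1,h_2$ are affine. Therefore
$$h=(\ell_{10}-\ell_{01})/2=(h_1-h_2)/2$$
is an affine function of $\mathbf d$ alone.

If $q=0$, then $\ell_{10},\ell_{01}\in(-1,1)$, so $|h|<1$. If $q=1$, both numbers lie outside $[-1,1]$, while
$$\ell_{10}+\ell_{01}=\ell_{00}+\ell_{11}\in(-2,2).$$
So they have opposite signs. Hence $|h|>1$, and $h$ has the sign of $\ell_{10}$. ∎

A third threshold lets us prescribe the side of the strip on which a point lies. An *oriented generator* has two more distinguished unknowns $q^\uparrow,q^\downarrow$, with $q^\uparrow+q^\downarrow\le q$ on all solutions. They mark subsets $A^\uparrow,A^\downarrow$ of $A^+$. An affine function is *oriented* if it is positive on $A^\uparrow$ and negative on $A^\downarrow$.

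**Proposition 3.** *From an oriented generator of size $s$ one can construct a function $f$ of $O(s)$ variables, computable in polynomial time, with the following properties:*

1) *if the sample has an oriented 20-wide form, then $f\in LT_3$;*
2) *if $f\in LT_3$, then the sample has an oriented separator.*

*Proof.* Extend the system of Proposition 2 by free unknowns $z_1,\dots,z_4$ and by unknowns $y,y'$ with $y+y'=q^\uparrow+q^\downarrow$. Put $S=z_1+z_2-z_3-z_4$, and let $E$ be the form (1) of the whole system. Set $f=1$ where $E<0$ and $f=0$ where $E>0$. A solution is a zero of $f$ exactly in the following two cases:

- $y=0$, $S=0$, and $q=0$ or $g=g'$;
- $y=1$ and $(q^\uparrow-q^\downarrow)(g-g')=1$.

1\) Take the weighted sum
$$(g-g')h(\mathbf d)+4S+(L-10)y+\Lambda E$$
and the thresholds $-2,2,L$, choosing first $L$ and then $\Lambda$ large. Points with $E\ne0$ receive the right values.

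Consider a solution with $y=0$. Its sum is below $L$. The absolute value of the sum is at most 1 on the listed zeros and at least 3 otherwise. For a solution with $y=1$, the sum is at least $L+2$ on the listed zeros and lies in $(2,L-2]$ otherwise. So the neuron realizes $f$.

2\) Let an affine function $\ell$ realize $f$ with thresholds normalized to $-1,1,L$. The zeros have $\ell\in(-1,1)\cup(L,\infty)$, and all ones have $\ell<L$.

Suppose that a zero solution with $y=0$ has $\ell>L$. Flipping any one $z_i$ turns it into a one, so each such flip decreases $\ell$. Since $S=0$, two of the four flips increase $S$ and two decrease it. Performing them alternately gives the outputs $0,1,0,1,0$ with decreasing $\ell$, which is impossible.

Hence all zero solutions with $y=0$ have $|\ell|<1$. The proof of Proposition 2, applied with $y=0$ and $\mathbf z=0$, gives a separator $h$.

Next take a solution with $g=g'=y=0$. The choices $\mathbf z=0000$ and $1010$ give $|\ell|<1$, while $1000$ and $0010$ give $|\ell|>1$. The two pairs have the same sum, so the last two values have opposite signs. Thus the weights of $z_1$ and $z_3$ differ by more than 2.

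Now let $q^\uparrow=1$. The two points with $(g,g',y)=(1,0,1)$ and $\mathbf z\in\{1000,0010\}$ are zeros, and their values differ by more than 2. So one of them has $\ell>L$. The corresponding solution with $g=0$ is a one and has $\ell<L$. Thus $h_1(\mathbf d)>0$ in (5), and $\ell_{10}>\ell_{00}>-1$. It follows that $\ell_{10}>1$ and $h(\mathbf d)>0$. If $q^\downarrow=1$, the same argument with $g'$ gives $\ell_{01}>1$ and $h(\mathbf d)<0$. ∎

## Representation of discrete choice by weights

A *ruler of length $\lambda$* occupies two blocks of $\lambda$ coordinates. Put $T=2^\lambda-1$. For an integer $u$ with $|u|\le T$, the vector $\gamma(u)$ contains the binary expansion of $|u|$ in the first block if $u\ge0$, and in the second if $u<0$. Its other coordinates are zero. Whenever a ruler is used, $A^-$ includes its *calibration points*
$$\gamma(u)+\gamma(-u'),\qquad0\le u,u'\le T,\quad|u-u'|\le1.$$
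Two rulers $\gamma,\gamma'$ of the same length are *linked* if $A^-$ also includes $\gamma(T)+\gamma'(-T)$.

Fix an integer $M\ge1$. A set of *marks* is a set of integers in $[-T+M,T-M]$ with pairwise distances greater than $2M$. The *comb* of a vector $\mathbf a$ on a marked ruler consists of all points $\mathbf a+\gamma(u)$ such that $u$ is at distance at least $M$ from every mark. The *box* of vectors $\mathbf a_1,\dots,\mathbf a_p$ at marks $\mu_1,\dots,\mu_p$ of distinct rulers is the set
$$\Big\{\sum_i\big(\mathbf a_i+\gamma_i(u_i)\big):\ |u_i-\mu_i|\le M\text{ for all }i\Big\}.$$
In all our uses the summands have disjoint supports, so these points are Boolean.

Suppose that a sample with rulers has a separator, and let $v$ be its linear part. Since $0\in A^-$, the strip containing $A^-$ has the form $t_1<v<t_2$ with $t_1<0<t_2$. Call a point of $A^+$ *positive* or *negative* according to the sign of $v$, which is also the sign of the separator.

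**Proposition 4.** *For every separator the following statements hold.*

1) *Two points of $A^+$ whose sum lies in $A^-$ have opposite signs.*
2) *Two points of $A^+$ that differ by a step $\gamma(u+1)-\gamma(u)$ have the same sign.*
3) *Let the comb of $\mathbf a$ lie in $A^+$, with $\mathbf a+\gamma(-T)$ negative and $\mathbf a+\gamma(T)$ positive. Then $\mathbf a$ "selects" some mark $\mu$, in the sense that $\mathbf a+\gamma(\mu-M)$ is negative and $\mathbf a+\gamma(\mu+M)$ is positive.*
4) *If each $\mathbf a_i$ selects $\mu_i$, then the box at $\mu_1,\dots,\mu_p$ is not contained in $A^+$.*

*Proof.* Statement 1 follows from $t_1<0<t_2$.

A step is a difference of two calibration points. So it changes $v$ by less than $t_2-t_1$, which gives statement 2.

As $u$ increases along the comb, the sign changes somewhere from negative to positive. By statement 2, this happens across the gap around a mark. This gives statement 3.

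In statement 4, one corner of the box is a sum of negative points, and the opposite corner is a sum of positive points. The corners are joined by steps inside the box. By statement 2, the box cannot lie in $A^+$. ∎

Suppose that some rulers are pairwise linked and that their ends $\gamma(\pm T)$ belong to $A^+$. By statement 1, after negating the separator if necessary, we have
$$\text{all }\gamma(T)\text{ are positive and all }\gamma(-T)\text{ are negative.}\tag{6}$$

## Complexity of recognition from a disjunctive normal form

**Proposition 5.** *For every fixed $k\ge2$, MEMBERSHIP($LT_k$) is $\Sigma_2^p$-complete, even for 3-DNF. Moreover, for every fixed $\varepsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to distinguish 3-DNF in $n$ variables that are bithreshold from those that need more than $n^{1/2-\varepsilon}$ thresholds.*

*Proof.* If a function belongs to $LT_k$, fix for each point the interval containing its weighted sum. This gives a feasible linear system in $n+k$ unknowns with coefficients $0,\pm1$, which has a solution of polynomial bit length. One can guess this solution and check it on all inputs. So the problem belongs to $\Sigma_2^p$.

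For hardness, take a sentence $\exists\mathbf z\,\forall\mathbf y\,\varphi$ with $\mathbf z\in\{\pm1\}^p$. Call $\mathbf z$ *bad* if $\varphi(\mathbf z,\mathbf y)$ is false for some $\mathbf y$. Given $r\ge3$, we construct a function $F$ that is bithreshold if the sentence is true and needs at least $r$ thresholds otherwise.

*The sample.* Put
$$\rho=2^{p+3}p^2,\qquad M=6(3\rho)^r,\qquad K_i=2^ipM.$$
Take the least $\lambda$ with $T\ge K_p+M$. Then $T\le4K_p$ and $\lambda=O(rp)$. Use pairwise linked rulers $\gamma_1,\dots,\gamma_p$, where $\gamma_i$ has the marks $\pm K_i$, and unlinked rulers $\delta_1,\dots,\delta_p$. Let $\mathbf a_i=\delta_i(K_i)$. The set $A^-$ consists of the calibration and linking points. The set $A^+$ consists of

- the points $\delta_i(u)+\gamma_i(\pm T)$ with $0\le u\le K_i$;
- the comb of each $\mathbf a_i$ on $\gamma_i$;
- the box of $\mathbf a_1,\dots,\mathbf a_p$ at $z_1K_1,\dots,z_pK_p$, for every bad $\mathbf z$.

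A circuit of size $r|\varphi|^{O(1)}$ can check a description of such a point, including a witness $\mathbf y$ for a bad $\mathbf z$, and output the point and its label. Requiring the check to succeed gives a generator. Let $f$ be the 3-DNF from Proposition 2. On $r$ disjoint sets of variables, put
$$F=f(\mathbf x^0)\vee\dots\vee f(\mathbf x^{r-1}).$$

*Suppose that some $\mathbf z^*$ is not bad.* Define a linear form by $h(\gamma_i(u))=u$ and $h(\delta_i(u))=-z_i^*u$. Then $|h|\le1$ on $A^-$, and $|h|\ge M$ on the first two families of $A^+$. On a box, $h$ is within $pM$ of $\sum_i(z_i-z_i^*)K_i$, which is a nonzero multiple of $4pM$. So $h$ is $M$-wide. Also $|h|\le2pT\le\rho M$ on $A^+$.

Let $\ell$ be the form (4), and consider
$$\sum_{j<r}(3\rho)^j\ell(\mathbf x^j)+\Lambda E,$$
where $E$ combines the equations of all copies. On the zeros of $F$, its absolute value is less than $(3\rho)^r$. At any other point with $E=0$, let $j$ be the largest index with $f(\mathbf x^j)=1$. The absolute value is then at least
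$$M(3\rho)^j-\rho M\sum_{i<j}(3\rho)^i-(3\rho)^r\ \ge\ M/2-(3\rho)^r=2(3\rho)^r.$$
Hence $F\in LT_2$.

*Suppose that $F\in LT_{r-1}$.* In each copy choose two zeros of $f$, with the least and the greatest weighted sum. Start with the least one in every copy, and switch the copies to the greatest one in turn. The total sum does not decrease, so one of these $r$ switches crosses no threshold.

Fix the other copies as they are at that switch. Every point of the switched copy whose sum lies between the two extreme sums gives $F=0$, and so is a zero of $f$. Thus the zeros of $f$ are exactly the points whose sums lie in one interval, and $f\in LT_2$.

By Proposition 2, the sample has a separator. The first family with $u=0$ allows us to assume (6) for the rulers $\gamma_i$. By Proposition 4(2), the same family shows that $\mathbf a_i+\gamma_i(\pm T)$ has the sign $\pm$. So each $\mathbf a_i$ selects a mark $z_iK_i$. By Proposition 4(4), this $\mathbf z$ is not bad, and the sentence is true.

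For fixed $k$, take $r=k+1$. For the last assertion, note that $F$ has $n\le r^2|\varphi|^{O(1)}$ variables. If $r$ is a sufficiently large fixed power of $|\varphi|$, then $r>n^{1/2-\varepsilon}$. ∎

## Complexity of recognition from a truth table

Now the number of variables must be very small, so each weight has to carry many bits of a solution. We group the variables of a formula, as is usual in superexponential lower bounds [13].

Let $\Phi$ be a 3-CNF with $m$ clauses and at most $3m$ variables. Repeat one literal in each clause so that it has positions $0,1,2,3$. For integers $\nu,\kappa$ with $\nu\kappa\ge3m$, divide the clauses into $\nu$ groups of size at most $\kappa$, and divide the variables likewise.

The *value* of a group is an element of $D=\{\alpha\in\mathbb Z:|\alpha|<4^\kappa\}$. Each member of the group reads its own base-4 digit of $|\alpha|$. A clause uses the digit to pick a literal. A variable takes the parity of the digit as its truth value. The sign of $\alpha$ is ignored.

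A value $\alpha$ of clause group $i$ *conflicts* with a value $\beta$ of variable group $j$ if $\beta$ falsifies a literal picked by $\alpha$. Thus $\Phi$ is satisfiable if and only if there are values $\alpha_i,\beta_j$ $(i,j\le\nu)$ without conflicts.

Put
$$M=20,\qquad K_1=64,\qquad K_2=2\cdot4^\kappa K_1,\qquad U=2^{4\kappa+7},\qquad\lambda=4\kappa+\nu+8.$$
Take linked rulers $\gamma_1,\gamma_2$ with the sets of marks $K_1D$ and $K_2D$. All marks have absolute value less than $U$, and $U+M\le T$. Take Boolean vectors $\mathbf a_1,\dots,\mathbf a_\nu$ and $\mathbf b_1,\dots,\mathbf b_\nu$ in two further blocks of $O(\nu)$ coordinates. They will be specified below.

In the *basic sample*, $A^-$ consists of the calibration and linking points. The set $A^+$ consists of

- the combs of all $\mathbf a_i$ on $\gamma_1$ and of all $\mathbf b_j$ on $\gamma_2$;
- the box of $\mathbf a_i,\mathbf b_j$ at $K_1\alpha,K_2\beta$, whenever these values of groups $i,j$ conflict.

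Let $A^\uparrow$ consist of the comb points with $u=T$, and $A^\downarrow$ of those with $u=-T$.

**Proposition 6.** *The basic sample has the following properties.*

1) *If it has an oriented separator, then $\Phi$ is satisfiable.*
2) *If the values $\alpha_i,\beta_j$ have no conflicts, then every linear form with*
$$h(\gamma_1(u))=h(\gamma_2(u))=u,\qquad h(\mathbf a_i)=-K_1\alpha_i,\qquad h(\mathbf b_j)=-K_2\beta_j\tag{7}$$
*is oriented and 20-wide.*
3) *It has an oriented generator of size $O(\nu+\kappa+\sqrt{m\log m})$, constructible in polynomial time.*

*Proof.* 1) By Proposition 4(3), all $\mathbf a_i$ and $\mathbf b_j$ select marks. By Proposition 4(4), the corresponding values have no conflicts.

2\) The conditions on $A^-$, on the combs and on their ends are immediate. On a box, $h$ is within 40 of
$$64\big(\alpha-\alpha_i+2\cdot4^\kappa(\beta-\beta_j)\big).$$
The integer in parentheses is nonzero, because $(\alpha,\beta)\ne(\alpha_i,\beta_j)$ and $|\alpha-\alpha_i|<2\cdot4^\kappa$. So $|h|\ge24$.

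3\) List all combinations of a clause, a digit for it, and a digit of the picked variable that falsifies the literal. Record the group numbers and the places within the groups. This gives a table with $8m$ rows of $O(\log m)$ bits. Two further tables list the vectors that may occur in the two blocks, including zero, together with their indices. Each has $O(\nu)$ rows of $O(\nu)$ bits.

The generator chooses a row from each table, at the cost given by (3). It also has free bits for the kind of point, the values $\alpha,\beta$ and the ruler positions. A circuit checks that these describe a sample point, and writes the ruler blocks and the labels.

The circuit needs only a constant number of additions, comparisons, shifts and selections of one digit. In particular, membership in a comb is checked by rounding $u$ to the nearest multiple of $K_1$ or $K_2$, both powers of two. Hence $O(\lambda+\log m)$ gates suffice. ∎

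With two thresholds the orientation cannot be prescribed, and the sample itself must force it. For this the numbers $v(\mathbf a_i)$ must be bounded and still have wide independent ranges. We use a Hadamard matrix, as in the construction of threshold functions with large weights [14].

**Proposition 7.** *Under ETH, TABLE($LT_2$) cannot be solved in time $N^{o(\log\log N)}$.*

*Proof.* Let $m$ be large, put $\kappa=\lfloor(\log m)/16\rfloor$, and let $\nu$ be the least power of two with $\nu\kappa\ge3m$. Then $\nu=\Theta(m/\log m)$ and $U=O(m^{1/4})$.

Let $H$ be the Sylvester–Hadamard matrix of order $\nu$. Its entries are $\pm1$, and $HH^{\mathsf T}=\nu I$. Give the first block the coordinates $(l,+1)$ and $(l,-1)$ for $l\le\nu$. Let $\mathbf a_i$ have ones exactly at the coordinates $(l,H_{il})$. Define $\mathbf b_j$ in the second block in the same way.

Enlarge the basic sample. Add to $A^-$ all unit vectors of these two blocks. Add to $A^+$ the points $\gamma_1(u)$ and $\gamma_2(u)$ with $20\le|u|\le T$. The generator of Proposition 6 extends to these points and has size $O(\nu)$. We show that the enlarged sample has a separator if and only if $\Phi$ is satisfiable.

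*Suppose that a separator exists.* We may assume (6). For either ruler,
$$\gamma(T)=\gamma(31)+\sum_{l=5}^{\lambda-1}\gamma(2^l).$$
These $\lambda-4\ge\nu+1$ summands are all positive by Proposition 4(2). Hence $v(\gamma(T))>(\nu+1)t_2$, and similarly $v(\gamma(-T))<(\nu+1)t_1$. Since $\gamma(T)+\gamma(-T)\in A^-$, we get
$$v(\gamma(T))>-\nu t_1,\qquad v(\gamma(-T))<-\nu t_2.$$
Each $\mathbf a_i$ and $\mathbf b_j$ is a sum of $\nu$ points of $A^-$, so its value lies in $(\nu t_1,\nu t_2)$. Thus the separator is oriented, and $\Phi$ is satisfiable by Proposition 6(1).

*Suppose that $\Phi$ is satisfiable.* Take values without conflicts and give them independent uniformly random signs. This creates no conflicts. Give the coordinate $(l,\pm1)$ of the first block the weight $\pm\omega_l$, where
$$\omega_l=-\frac1\nu\sum_iH_{il}K_1\alpha_i.$$
Then $h(\mathbf a_i)=\sum_lH_{il}\omega_l=-K_1\alpha_i$. Treat the second block likewise, and weight the rulers as in (7).

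By Hoeffding's inequality,
$$\Pr(|\omega_l|>1)\le2\exp\big(-\nu/(2U^2)\big)=\exp\big(-\Omega(\sqrt m/\log m)\big),$$
and the same bound holds in the second block. So for some choice of signs, all weights in both blocks have absolute value at most 1. By Proposition 6(2), the resulting form is 20-wide on the enlarged sample.

Proposition 2 now gives a function of $n=O(m/\log m)$ variables that is bithreshold if and only if $\Phi$ is satisfiable. Its truth table can be written in time $2^{o(m)}$. An algorithm with running time $N^{o(\log\log N)}=2^{o(n\log n)}$ would decide $\Phi$ in time $2^{o(m)}$. ∎

**Proposition 8.** *Under ETH, for every fixed $k\ge3$, TABLE($LT_k$) cannot be solved in time $N^{o(\log N/\log\log N)}$.*

*Proof.* Take $\nu=\kappa=\lceil\sqrt{3m}\,\rceil$, and let $\mathbf a_i,\mathbf b_j$ be distinct unit vectors. Then a form satisfying (7) always exists. Propositions 3 and 6 give a function $f$ of $n=O(\sqrt{m\log m})$ variables such that $f\in LT_3$ if and only if $\Phi$ is satisfiable. Its table can be written in time $2^{o(m)}$, and $n^2/\log n=O(m)$. This proves the case $k=3$.

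For $k>3$, add variables $y_1,\dots,y_{2k},y_1',\dots,y_k'$ and put $S=\sum y_i-\sum y_i'$. Let $f'=1$ if $S<0$, and $f'=f(\mathbf x)$ if $S=0$. For $S>0$, let $f'=1$ exactly when $\min(S+2,k)$ is even. It suffices to show that $f'\in LT_k$ if and only if $f\in LT_3$.

If $f\in LT_3$, add $LS$ with large $L$ to the weighted sum, and add the thresholds $(i+\frac12)L$ for $i=1,\dots,k-3$. This realizes $f'$.

Conversely, take a $k$-threshold realization of $f'$. We use only the bound of $k$ changes along monotone sequences. So we may negate all weights and assume that $k$ of the variables $y_i$ have nonnegative weights.

Some $y_i'$ has negative weight. Otherwise we could start at a zero of $f$ and switch on the variables $y_i'$ and these $y_i$ alternately, obtaining $2k$ changes.

Now list the points $(\mathbf x,0,0)$ in order of weighted sum. Before them, put the first point with a variable $y_i'$ of negative weight switched on. After them, put the last point with $1,2,\dots,k-2$ of the variables $y_i$ of nonnegative weight switched on in turn.

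The whole sequence is monotone and begins with the output 1. Each of its last $k-3$ steps changes the output. Hence the initial 1 followed by the sorted values of $f$ has at most three changes. Placing thresholds at these changes, and any unused ones above all sums, shows that $f\in LT_3$. ∎

The results extend to networks of ordinary threshold neurons. Let $UH_k$ be the class of disjunctions of $k$ threshold functions.

**Corollary.** *For every fixed $k\ge2$, MEMBERSHIP($UH_k$) is $\Sigma_2^p$-complete. Under ETH, TABLE($UH_k$) cannot be solved in time $N^{o(\log\log N)}$.*

*Proof.* Membership in $\Sigma_2^p$ follows by guessing short weights, as before. For a function $f$ that has a zero, put
$$f^*(x_0,\mathbf x)=f(x_1\oplus x_0,\dots,x_n\oplus x_0).$$
We claim that $f\in LT_2$ if and only if $f^*\in UH_2$.

Pass to bipolar variables, in which $f^*(-\mathbf u)=f^*(\mathbf u)$. If the zeros of $f$ are given by $|w_0+(\mathbf w,\mathbf x)|<1$, then those of $f^*$ are given by $|w_0x_0+(\mathbf w,\mathbf x)|<1$. So $f^*\in UH_2$.

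Conversely, let the zeros of $f^*$ be cut out by two open halfspaces with no vertex on their boundaries. Both halfspaces contain a pair of opposite points, so they can be written as $(\mathbf a,\mathbf u)<1$ and $(\mathbf b,\mathbf u)<1$. At a zero, both products lie in $(-1,1)$. If $\mathbf u$ is a one, then $\mathbf u$ and $-\mathbf u$ violate different inequalities, so one product exceeds 1 and the other is below $-1$. Thus the weights $(\mathbf a-\mathbf b)/2$ realize $f^*$ with thresholds $\pm1$. Fixing $x_0$ gives $f\in LT_2$.

Finally, $f\in UH_k$ if and only if $f\bar y\bar y'\vee yy'\in UH_{k+1}$. In one direction, give $y,y'$ large negative weights in the $k$ threshold functions and add the function $yy'$. For the other, note that
$$(\mathbf x,1,1)+(\mathbf x',0,0)=(\mathbf x,1,0)+(\mathbf x',0,1),$$
and both points on the right are zeros. So a member of the disjunction that covers a point with $y=y'=1$ covers none with $y=y'=0$.

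These transformations add $O(1)$ variables and increase the size of a DNF by a constant factor. It remains to apply Propositions 5 and 7. ∎

## Results and discussion

Proposition 5 gives the exact complexity of the problem considered in [1, Proposition 1]. Unless the polynomial hierarchy collapses, it belongs neither to NP nor to co-NP, so the term "NP-complete" used there should be read as a statement of hardness. Under the same assumption, even an NP oracle does not allow one to approximate the least number of thresholds within $n^{1/2-\varepsilon}$ in polynomial time. The corollary closes the gap between the bounds of [4], and also covers the three-node architecture of [5].

Propositions 1 and 7 determine the exponent for bithreshold synthesis from a truth table up to a constant factor, assuming ETH. The problem is then neither polynomially solvable nor NP-hard, since NP-hardness would give a quasipolynomial algorithm for satisfiability.

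The proofs also explain the jump from two thresholds to three. With two thresholds, all zeros lie in one strip, and $O(n\log n)$ bits determine the side of every relevant point. A third threshold makes it possible to prescribe the sides of some points, and $O(n)$ weights can then encode a solution of order $n^2/\log n$ bits. For $k\ge3$, a factor of $\log\log N$ remains between the exponents of our upper and lower bounds.

## Conclusions

Complete knowledge of a Boolean function does not make multithreshold synthesis easy. For DNF input, the second threshold raises the problem to the second level of the polynomial hierarchy. For truth tables, under ETH, it raises the running time from polynomial to $N^{\Theta(\log\log N)}$, and the third threshold makes exhaustive search nearly optimal.
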